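# The Number of Arcs Guaranteed by a Minimal I-map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every arc of a minimal I-map stands for a conditional dependency. Yet another ordering of the variables may give a network with fewer arcs. We ask how many arcs a given minimal I-map forces upon all networks for the same distribution. For positive definite distributions over $n$ variables, each with a finite but unrestricted number of values, the largest number that can be forced is $\Theta(n^{4/3})$. Every DAG, however dense, is a minimal I-map of such a distribution that also has an I-map with $O(n^{4/3})$ arcs. On the other hand, if a minimal I-map has two layers and no undirected cycle of length four or six, then no I-map of the distribution has fewer arcs.

**Keywords:** minimal I-map, dependency base, causal ordering, sparsest network.

## 1 Introduction

The structure of a probabilistic network depends on the ordering from which it is built. A poor ordering can turn a tree into a complete graph, although both are minimal I-maps. So, a dense network may reflect the distribution or merely the ordering.

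Bouckaert [3] showed that a minimal I-map guarantees certain dependencies, and gave a criterion for reading them from the graph. This line of work was continued in [5, 10]. Any other network for the same distribution has to accommodate these dependencies, which raises the question of how many arcs it needs to do so. In particular, can the structure of a minimal I-map prove that no better ordering exists?

The closest results make assumptions about the distribution. A perfect map has the fewest arcs among all I-maps, whereas a minimal I-map need not [7, 11]. An I-map also has the fewest arcs if adjacent variables are dependent given every set; see [12]. It follows from [14] that a minimal I-map without triangles is perfect, provided the distribution has a perfect map at all. Here we assume only positivity. To our knowledge, the question has not been studied in this form. We show that the best possible guarantee on $n$ nodes is of order $n^{4/3}$.

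Section 2 fixes the notation and states the problem. Section 3 exhibits networks that no reordering can improve. Section 4 gives a graphical criterion for saving arcs, and uses it to prove the matching upper bound.

## 2 Minimal I-maps

We follow the notation of [3]. The set $U$ consists of $n$ variables with finitely many values each. All distributions are *positive definite*: every configuration has positive probability. Juxtaposition of sets denotes union. We write $I(X,Z,Y)$ if $X$ and $Y$ are independent given $Z$, and $D(X,Z,Y)$ otherwise. Independence is symmetric in $X$ and $Y$ and obeys the following axioms [9].

| Axiom | Rule |
|---|---|
| decomposition | $I(X,Z,WY)\Rightarrow I(X,Z,Y)$ |
| weak union | $I(X,Z,WY)\Rightarrow I(X,ZW,Y)$ |
| contraction | $I(X,ZW,Y)\wedge I(X,Z,W)\Rightarrow I(X,Z,WY)$ |
| intersection | $I(X,ZW,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,WY)$ |

For a directed acyclic graph (DAG) $G$ over $U$, let $|G|$ be its number of arcs and $\pi_v$ the parent set of $v$. *Trails* and *cycles* ignore the direction of the arcs and do not repeat nodes. We write $\langle X,Z,Y\rangle$ for d-separation in $G$.

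The DAG $G$ is an *I-map* of $P$ if all its d-separations are independencies of $P$. Equivalently, $P$ factorizes as $\prod_v P(v\mid\pi_v)$ [9]. An I-map is *minimal* if deleting any arc destroys this property. So, an I-map is minimal exactly when

$$D(v,\pi_v\setminus u,u)\quad\text{for every arc }u\to v. \tag{1}$$

These statements form the *dependency base* of [3].

An ordering of $U$ is *compatible* with a DAG if every arc points from an earlier to a later node. Let $H$ be an I-map with a compatible ordering, and let $S$ be a set of predecessors of $z$ that includes the parents of $z$ in $H$. Then

$$I(z,S,y)\quad\text{for every predecessor }y\notin S\text{ of }z. \tag{2}$$

**Definition 2.1** *The **guaranteed size** $\mu(G)$ of a DAG $G$ is the least number $|H|$ such that some positive definite distribution has $G$ as a minimal I-map and the DAG $H$ as an I-map. We call $G$ **rigid** if $\mu(G)=|G|$.*

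Thus, a rigid DAG is a sparsest I-map whenever it is a minimal one.

As an example, take Pearl's two coins and a bell [9], in the noisy version of [3]. A *sign* is a variable with values $\pm1$. Let the coins $u,t$ and the bell $v$ be signs with

$$P(u,t,v)=\tfrac18\left(1+\tfrac12\,utv\right). \tag{3}$$

Both $u\to v\leftarrow t$ and $u\to t\leftarrow v$ are minimal I-maps. The arc between $u$ and $v$ disappears under reordering, but another arc takes its place. Now let $u$ and $t$ each hold a second coin, and let these drive a second bell $v'$. The minimal I-map with $u$ and $t$ first has four arcs, while the one with $t$ last has three. The first of these is therefore not rigid.

## 3 Arcs that cannot be saved

As the example shows, a lower bound cannot rest on individual arcs surviving a reordering. Instead, we show that an arc which disappears leaves a replacement nearby.

A DAG has *two layers* if no node has both a parent and a child. Networks in which independent diseases cause symptoms are of this kind. In the next definition and the two lemmas, $G$ has two layers and is a minimal I-map of $P$.

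**Definition 3.1** *Let $u\to v$ be an arc of $G$ and let $F=(\pi_v\setminus u)\cup\{v\}$. The **support** of the arc is*

$$W=\{w\in F: D(u,F\setminus w,w)\}.$$

By (1), the support contains $v$. Which other nodes it contains depends on $P$. The dependencies defining it persist when other variables are observed or left out.

**Lemma 3.1** *Let $W$ be the support of $u\to v$. If $W\subseteq S\subseteq U\setminus u$ and $S$ contains no child of $u$ other than $v$, then $D(u,S\setminus w,w)$ for all $w\in W$.*

**Lemma 3.2** *Let $H$ be an I-map of $P$ with a compatible ordering. Let $W$ be the support of $u\to v$, let $z$ be the last node of $W\cup\{u\}$, and let $N$ be the parent set of $z$ in $H$.*

- *If $z\ne u$, then $N$ contains $u$ or a node $c\neq v$ with $u\to c$ in $G$.*
- *If $z=u$, then $N$ contains $v$ or a node $l\ne v$ such that $v\leftarrow t\to l$ in $G$ for some $t$ later than $u$.*

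Both lemmas are proved in the appendix. When $G$ has no short cycles, different arcs have different replacements.

**Theorem 3.1** *A DAG with two layers and no cycle of length four or six is rigid.*

**Proof:** Let such a DAG $G$ be a minimal I-map of $P$, and let $H$ be an I-map of $P$ with a compatible ordering. Lemma 3.2 assigns to each arc $u\to v$ of $G$ an arc $p\to z$ of $H$. It also supplies a trail in $G$ from $z$ to $p$, of one of the following forms.

| Case | Trail from $z$ to $p$ |
|---|---|
| $z=v$ | $v\,u$ or $v\,u\,c$ |
| $z\in\pi_v\setminus u$ | $z\,v\,u$ or $z\,v\,u\,c$, with $u$ earlier than $z$ |
| $z=u$ | $u\,v$ or $u\,v\,t\,l$, with $t$ later than $z$ |

As $G$ is bipartite, it has no cycle of length at most six. Hence two nodes are joined by at most one trail of length at most three, and $p\to z$ determines the trail.

The trail in turn determines $u\to v$. This is the second arc of the trail if $z$ has no parents in $G$ and the trail has a third node that is earlier than $z$. In all other cases it is the first arc. The assignment is therefore injective, and $|H|\ge|G|$. □

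The argument uses only d-separation, the dependency base and the axioms.

## 4 Graphical criterion for saving arcs

To bound $\mu(G)$ from above, we need a distribution that uses every arc of $G$ and also factorizes along a sparse DAG $H$. It can be built one arc at a time.

**Definition 4.1** *Let $G$ and $H$ be DAGs over $U$. A **witness** for an arc $u\to v$ of $G$ is a positive definite distribution over a subset of $U$ containing $u$ and $v$ such that:*

- *it factorizes along a subgraph of $G$, with a table for $v$ that depends on $u$;*
- *it factorizes along a subgraph of $H$.*

**Lemma 4.1** *If every arc of $G$ has a witness, then $\mu(G)\le|H|$.*

**Proof:** We use the product construction of Geiger and Pearl [8]. Draw from all witnesses independently, and let each variable be the tuple of its values in the witnesses that contain it. A variable in no witness is an independent fair sign. The resulting distribution is positive definite and factorizes along both $G$ and $H$.

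For an arc $u\to v$, consider the component of $v$ that belongs to its witness. The distribution of this component given $\pi_v$ depends on $u$. So (1) holds, and $G$ is minimal. □

Witnesses can be recognized from the two graphs alone. We say that two nodes are *linked* if they are adjacent in $H$.

**Definition 4.2** *Let $<$ be an ordering compatible with $H$. An arc $u\to v$ of $G$ is **absorbed** if at least one of the following conditions holds.*

1. *The nodes $u$ and $v$ are linked.*
2. *Some $t\in\pi_v$ is later than both $u$ and $v$ and is linked to both.*
3. *There are five further distinct nodes $c,l,h,t,s$ such that $G$ contains*
$$u\to v\leftarrow t\to l\leftarrow s\to c\leftarrow u\qquad\text{and}\qquad h\to l,$$
*the ordering satisfies $v,c<l<u<h<t<s$, and all pairs among the seven nodes are linked, except possibly $vc$, $uv$ and $ut$.*

**Theorem 4.1** *Every absorbed arc has a witness. Hence, if all arcs of $G$ are absorbed, then $\mu(G)\le|H|$.*

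The proof is given in the appendix. Condition 2 corresponds to the coins and the bell. In condition 3, the far side of the hexagon cancels two dependencies: that between $u$ and $t$ while $h$ is observed, and that between $u$ and $v$ once $h$ and $t$ are summed out. One hexagon needs many links, but many hexagons can share them.

For example, take a projective plane of order $q$, with $m=q^2+q+1$ points and as many lines. Let $G$ have an arc from each point to each line through it, so $|G|=(q+1)m$. Fix a line $l$ and two points $h,s$ on it, and let $T$ consist of the other points of $l$. Order the nodes as follows:

$$\text{lines other than }l,\quad l,\quad\text{points off }l,\quad h,\quad T,\quad s.$$

Link $l$, $h$ and $s$ to all other nodes. Link each $t\in T$ to the lines through $t$ and the lines through $s$. Link each point $u$ off $l$ to the line $c$ through $u$ and $s$.

Arcs leaving a point of $l$ are absorbed by condition 1. An arc $u\to v$ with $u$ off $l$ is absorbed by condition 2 if $v$ meets $l$ in $h$ or $s$, and by condition 3 if $v$ meets $l$ in some $t\in T$. So $\mu(G)\le9m$. Since $G$ has no cycle of length four, the exclusion of length six cannot be dropped from Theorem 3.1.

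An arbitrary DAG is less regular than a plane, but the three conditions still suffice.

**Theorem 4.2** *For every DAG $G$ with $n$ nodes, there are a DAG $H$ with $O(n^{4/3})$ arcs and an ordering compatible with $H$ such that all arcs of $G$ are absorbed.*

The appendix contains the construction. It extracts configurations like the one in the example for as long as possible. What remains is either sparse or rich in cycles of length four, and in the latter case condition 2 saves arcs. We can now answer our question.

**Theorem 4.3** *The maximum of $\mu(G)$ over all DAGs with $n$ nodes is $\Theta(n^{4/3})$. So is the maximum number of arcs in a rigid DAG with $n$ nodes.*

**Proof:** Theorems 4.1 and 4.2 give both upper bounds. For every prime $q$, there is a $(q+1)$-regular bipartite graph with $2(q^3+q^2+q+1)$ nodes and no cycle shorter than eight [1]. Take the largest $q$ for which it has at most $n$ nodes. By Bertrand's postulate, $q=\Omega(n^{1/3})$. Direct all edges from one side to the other, and add isolated nodes until there are $n$. This DAG has $\Omega(n^{4/3})$ arcs and is rigid by Theorem 3.1. □

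Finally, the restriction to two layers in Theorem 3.1 cannot be traded for the exclusion of more cycles.

**Theorem 4.4** *For every integer $g\ge3$ and every $\varepsilon>0$, there is a DAG $G$ with no cycle shorter than $g$ and with $\mu(G)<\varepsilon|G|$.*

This proof too is deferred to the appendix.

## 5 Conclusions

The dependency base of a minimal I-map can contain quadratically many statements. Nevertheless, it never forces more than $O(n^{4/3})$ arcs upon other networks, and this order is attained. For networks with two layers and no cycle of length four or six, minimality alone proves that the ordering is optimal. The order $n^{4/3}$ is also that of the densest graphs without hexagons [1, 2], and hexagons play the central part in both of our bounds.

We have counted arcs, not table entries, and our constructions use variables with many values. The guaranteed size for binary variables remains open, as does a full description of the rigid DAGs.

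## Appendix

**Lemma 3.1** *Let $W$ be the support of $u\to v$. If $W\subseteq S\subseteq U\setminus u$ and $S$ contains no child of $u$ other than $v$, then $D(u,S\setminus w,w)$ for all $w\in W$.*

**Proof:** Let $F$ be as in Definition 3.1. Let $R$ be obtained from $U$ by removing $u$ and its children other than $v$. Then $F,S\subseteq R$.

A trail from $u$ to $R\setminus F$ starts with $u\to c\leftarrow t$. If $c\ne v$, it is blocked by $F$ at $c$. If $c=v$, it is blocked at $t\in F$. So $I(u,F,R\setminus F)$. By the definition of $W$ and repeated intersection, $I(u,W,F\setminus W)$. Contraction now yields

$$I(u,W,R\setminus W). \tag{4}$$

Suppose the claim fails for some $w\in W$. Then

$$
\begin{array}{l}
I(u,S\setminus w,w)\\
\Rightarrow\ \{\text{ intersection with } I(u,W,S\setminus W)\text{ from (4); decomposition }\}\\
I(u,W\setminus w,w)\\
\Rightarrow\ \{\text{ contraction with (4) }\}\\
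I(u,W\setminus w,\{w\}\cup(R\setminus W))\\
\Rightarrow\ \{\text{ decomposition; weak union }\}\\
I(u,F\setminus w,w).
\end{array}
$$

This contradicts $w\in W$. □

**Lemma 3.2** *Let $z$ be the last node of $W\cup\{u\}$ and $N$ its parent set in the I-map $H$. If $z\ne u$, then $N$ contains $u$ or a child of $u$ in $G$ other than $v$. If $z=u$, then $N$ contains $v$ or a node $l\ne v$ with $v\leftarrow t\to l$ in $G$ for some $t$ later than $u$.*

**Proof:** Let $z\ne u$, and suppose $N$ contains none of the stated nodes. Lemma 3.1 with $S=W\cup N$ gives $D(u,S\setminus z,z)$. But $S\setminus z$ is a set of predecessors of $z$ that includes $N$, and $u$ is a predecessor outside it. This contradicts (2).

Now let $z=u$, and again suppose $N$ contains none of the stated nodes. Let $K$ consist of the nodes of $\pi_v$ earlier than $u$. Then $W\subseteq Kv$, so Lemma 3.1 gives $D(v,K,u)$. Since $v$ is earlier than $u$ and is not in $N$, (2) gives $I(v,KN,u)$.

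We also have $\langle v,Ku,N\setminus K\rangle$. Indeed, a trail from $v$ to $N\setminus K$ starts with an arc $v\leftarrow t$. If $t\in Ku$, it is blocked at $t$. Otherwise $t$ is later than $u$, hence not in $N$, and the trail continues with $t\to l$. By assumption $l\notin N$. So $l$ is a head-to-head node of the trail. It lies outside $Ku$ and has no descendants, so the trail is blocked.

Intersection of $I(v,KN,u)$ with $I(v,Ku,N\setminus K)$, followed by decomposition, gives $I(v,K,u)$. This is a contradiction. □

**Theorem 4.1** *Every absorbed arc has a witness. Hence, if all arcs of $G$ are absorbed, then $\mu(G)\le|H|$.*

**Proof:** The second claim follows from the first by Lemma 4.1. For condition 1, take signs with distribution $\frac14(1+\frac12uv)$. For condition 2, take (3).

For condition 3, we first let $c$ and $l$ jointly imitate a common child of $u$ and $t$. The idea of doing so with shared randomness comes from the private simultaneous messages protocols of [6].

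Let $a,b$ be nonzero reals with $|a|+|b|<1$, and put $\rho=\sqrt{|a|+|b|}$. Let $s=(r,e)$, where $r$ is a fair sign and, independently, $e=1$ with probability $|a|/\rho^2$ and $e=2$ otherwise. Given $u,t,s$, let $c$ and $l$ be independent signs with the following means.

| | Mean of $c$ | Mean of $l$ |
|---|---|---|
| $e=1$ | $\rho\,r\,u$ | $\rho\,r\operatorname{sgn}(a)$ |
| $e=2$ | $\rho\,r$ | $\rho\,r\operatorname{sgn}(b)\,t$ |

These tables are positive and use only the arcs $u\to c\leftarrow s\to l\leftarrow t$. Summing out $s$ gives

$$Q(c,l\mid u,t)=\tfrac14\bigl(1+cl(au+bt)\bigr).$$

We use two independent copies of this construction, so $s$, $c$ and $l$ each have two components. The first copy has $(a,b)=(\frac13,\frac13)$. The second has $(a,b)=(\eta,-\eta)$, where $0<\eta<\frac12$ is fixed below. In the second copy, we also multiply the mean of $l$ by $h$.

Let $u,t,h$ be fair signs, independent of each other and of $s$. Let $v$ be a sign with parents $u,t$ and conditional mean $u/16+t/2$. The resulting distribution $Q$ is positive definite and factorizes along the seven arcs of condition 3. Its table for $v$ depends on $u$. After summing out $s$, it equals

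$$2^{-8}\Bigl[1+v\Bigl(\frac u{16}+\frac t2\Bigr)\Bigr]\Bigl[1+c_1l_1\frac{u+t}3\Bigr]\Bigl[1+\eta\,c_2l_2h\,(u-t)\Bigr]. \tag{5}$$

We verify three independencies.

*First, $I(u,\{v,c,l,h\},t)$.* A positive function $\phi$ of two signs is a product of one-variable functions exactly when its *cross ratio*

$$\frac{\phi(1,1)\,\phi(-1,-1)}{\phi(1,-1)\,\phi(-1,1)}$$

equals one. For $\phi(u,t)=1\pm(au+bt)$, with either choice of sign, the cross ratio is

$$\frac{1-(a+b)^2}{1-(a-b)^2}.$$

The three brackets in (5) therefore have cross ratios $175/207$, $5/9$ and $1/(1-4\eta^2)$, whatever the values of $v,c,l,h$. We choose $\eta$ with $1-4\eta^2=875/1863$, so that their product is one.

*Second, $I(u,\{c,l\},v)$.* Averaging (5) over $h$ removes the third bracket. With $w=c_1l_1$, averaging the product of the other two over $t$ gives

$$\Bigl(1+\frac{uv}{16}\Bigr)\Bigl(1+\frac{uw}3\Bigr)+\frac{vw}6=\Bigl(1+\frac{uw}3\Bigr)\Bigl(1+\frac{3vw}{16}\Bigr).$$

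*Third, $I(v,\emptyset,c)$.* Averaging (5) over $l$ removes both brackets that contain $c$.

By the chain rule along the ordering, $Q$ now equals

$$Q(v)\,Q(c)\,Q(l\mid v,c)\,Q(u\mid c,l)\,Q(h\mid v,c,l,u)\,Q(t\mid v,c,l,h)\,Q(s\mid v,c,l,u,h,t).$$

This is a factorization along a subgraph of $H$. □

In the next two proofs, we specify $H$ by an ordering and a set of links. Each link is directed from its earlier to its later node. An absorbed arc stays absorbed when links are added. Theorem 4.2 requires an auxiliary result.

**Lemma A1** *Let $A$ and $B$ be disjoint sets with at most $n$ nodes in total, and fix an ordering in which $B$ precedes $A$. Let $E$ be a set of arcs of $G$ from $A$ to $B$, and let $k$ be a positive integer. Suppose that whenever a node has more than $k$ parents in $E$, any $k$ or fewer of these parents together have at most $k^2$ children in $E$. Then $12kn$ links suffice to absorb all arcs of $E$.*

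**Proof:** We absorb the arcs in rounds. Suppose $M\ge3kn$ arcs remain, and put

$$d=M/n\ge3k,\qquad\lambda=\frac{d^2}{9k^2}\ge1.$$

In the graph of remaining arcs, repeatedly delete nodes of degree less than $d$. Fewer than $M$ arcs are lost. So a nonempty graph $E'$ with minimum degree at least $d$ is left. For the rest of the round, parents and children are taken in $E'$.

The hypothesis, applied to a single parent, gives $d\le k^2$. Hence $r=\lceil2k^2/d\rceil$ satisfies $r\le3k^2/d\le k$.

Call a pair of nodes of $A$ *heavy* if they have at least $\lambda$ common children. Any $r$ parents of one node include a heavy pair. Otherwise, contrary to the hypothesis, the number of their children would be at least

$$rd-\binom r2\lambda\ \ge\ 2k^2-\frac{k^2}2\ >\ k^2.$$

By Turán's theorem [13], a graph on $b$ nodes with no independent set of size $r$ has at least $\frac b2(\frac br-1)$ edges. A node with $b\ge d$ parents has $b/r\ge3\lambda$. So there are at least $\frac b2(3\lambda-1)\ge b\lambda$ heavy pairs among its parents.

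Let $J$ count the choices of a heavy pair together with a common child. We have just shown that $J\ge\lambda|E'|$. Also, $J$ is at least $\lambda$ times the number of heavy pairs.

For each $t\in A$ occurring in $E'$, let $X_t$ consist of the earlier nodes that form a heavy pair with $t$. Let $Y_t$ be the set of children of $t$, and let $e_t$ count the arcs of $E'$ from $X_t$ to $Y_t$. Then

$$\sum_te_t=J,\qquad\sum_t\bigl(|X_t|+|Y_t|\bigr)\le\frac{2J}\lambda.$$

So some $t$ has $0<|X_t|+|Y_t|\le2e_t/\lambda$. Link this $t$ to all nodes of $X_t\cup Y_t$. By condition 2, this absorbs $e_t>0$ of the remaining arcs. We share the new links equally among these arcs, charging each at most $2/\lambda=18(kn/M)^2$.

When fewer than $3kn$ arcs remain, absorb each by condition 1 at a charge of one. Now list the arcs in reverse order of treatment. At least $j$ arcs remained when the $j$th was treated. Its charge is therefore at most $2$ if $j\le3kn$, and at most $18(kn/j)^2$ otherwise. The total is at most $6kn+6kn$. □

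**Theorem 4.2** *For every DAG $G$ with $n$ nodes, there are a DAG $H$ with $O(n^{4/3})$ arcs and an ordering compatible with $H$ such that all arcs of $G$ are absorbed.*

**Proof:** Let $f(n)$ be the least number of links that suffices for every DAG with at most $n$ nodes. Clearly $f(1)=0$. Let $G$ have $n\ge2$ nodes, and put $k=\lceil n^{1/3}\rceil$. Cut an ordering compatible with $G$ into a first half $A$ and a second half $B$. No arc leads from $B$ to $A$.

*Selecting nodes.* A *fan* consists of:

- a node $l\in B$ and a parent $h\in A$ of $l$;
- a set $T\subseteq A\setminus h$ of at most $k$ parents of $l$;
- a set $V\subseteq B\setminus l$ of exactly $k^2$ nodes, each having a parent in $T$.

Choose a maximal collection of fans with pairwise disjoint node sets. There are at most $n/k^2\le k$ of them. Let $T^*$ be the union of their sets $T$, so $|T^*|\le k^2$. Let $A_0$ and $B_0$ consist of the nodes of $A$ and $B$ that lie in no chosen fan.

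Next, start with $R=\emptyset$. While some node of $A_0\setminus R$ has at least $k$ children in $T^*$ that have no parent in $R$, add that node to $R$. This ends with $|R|\le k$.

Put $A_1=A_0\setminus R$, and let $B_1$ be $B$ without the nodes $l$ of the fans. Call the nodes of $R$ and the nodes $l,h$ of the fans *special*. Then $U$ is partitioned into $A_1$, $B_1$, $T^*$ and at most $3k$ special nodes.

*The ordering.* Treat the subgraphs induced by $A_1$ and by $B_1$ recursively, and keep their orderings and links. This absorbs the arcs inside these two sets with at most $2f(\lceil n/2\rceil)$ links. Order $U$ in the blocks

$$B_1,\quad\text{the nodes }l,\quad A_1,\quad\text{the nodes }h,\quad T^*,\quad R.$$

Inside the blocks other than $A_1$ and $B_1$, the order is arbitrary.

*The links.* The remaining arcs fall into five classes.

1. *Arcs with a special end, and arcs inside $T^*$.* Link every special node to all other nodes, and link all pairs in $T^*$. This takes at most $3kn+k^4$ links, and condition 1 applies.

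2. *Arcs from $T^*$ to $A_1\cup B_1$.* Link each head of such an arc to its last parent in $T^*$. This takes at most $n$ links. The arc from that parent is absorbed by condition 1, and the others by condition 2.

3. *Arcs from $A_1$ to $T^*$.* If the head has a parent in $R$, condition 2 applies with that parent. By the choice of $R$, each node of $A_1$ is the tail of fewer than $k$ other arcs of this class. Link their ends, using at most $kn$ links.

4. *Arcs from $A_1$ to the set $V$ of a fan $(l,h,T,V)$.* Link all of $T$ to all of $V$. For $v\in V$, let $t(v)$ be its last parent in $T$. For each $u\in A_1$ with a child in $V$, choose such a child $c$ for which $s=t(c)$ is as late as possible, and link $u$ to $c$ and to $s$.

   Now consider an arc $u\to v$ with $v\in V$. If $t(v)=s$, condition 2 applies with the parent $s$. Otherwise $t(v)<s$ and $v\ne c$, and condition 3 applies with $t=t(v)$. Indeed, the nodes are in the required order, $l$ and $h$ are linked to everything, and the pairs $uc,us,tv,tc,sv,sc,st$ are linked. Over all fans, this class takes at most $k(k^3+2n)$ links.

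5. *Arcs from $A_1$ to $B_0$.* These satisfy the hypothesis of Lemma A1. Otherwise, some $l\in B_0$ would have more than $k$ parents in $A_1$, and a set $T$ of at most $k$ of them would have $k^2$ children in $B_0\setminus l$. Together with a further parent $h\in A_1$, this would be a fan disjoint from the chosen ones. So $12kn$ links suffice.

Since $n\le k^3$, the five classes take at most $21k^4$ links. Therefore

$$f(n)\le2f(\lceil n/2\rceil)+21\lceil n^{1/3}\rceil^4.$$

For $n$ a power of two, this gives $f(n)=O\bigl(n^{4/3}\sum_{j\ge0}2^{-j/3}\bigr)=O(n^{4/3})$. As $f$ is nondecreasing, the bound holds for all $n$. □

**Theorem 4.4** *For every integer $g\ge3$ and every $\varepsilon>0$, there is a DAG $G$ with no cycle shorter than $g$ and with $\mu(G)<\varepsilon|G|$.*

**Proof:** For every $d\ge3$, there is a $d$-regular graph with no cycle shorter than $g$ [4]. Passing to its bipartite double cover, we may assume that it has sides $A$ and $B$, with $m$ nodes in total. Direct its edges from $A$ to $B$. Add two nodes $h,s$ and the arc $h\to s$. Finally, add a directed path from $s$ to each node of $A\cup B$, each with $g$ new interior nodes.

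The resulting DAG $G$ has $n=(g+1)m+2$ nodes, at least $dm/2$ arcs, and no cycle shorter than $g$. For $v\in B$, let $t_v$ be the last interior node on the path to $v$. Order the nodes as follows:

$$A\cup B,\quad h,\quad\text{the nodes }t_v,\quad s,\quad\text{the other interior nodes},$$

with the last block in order of decreasing distance from $s$. Link $h$ and $s$ to all other nodes, and link consecutive nodes of every added path. Then $|H|\le3n$, and all added arcs are absorbed by condition 1.

It remains to give a witness for an arc $u\to v$ from $A$ to $B$. We use $h$, $s$ and the nodes of the paths to $u$ and to $v$. Write $t=t_v$. Let $h$ be a fair sign, and let $v$ be a sign with parents $u,t$ and conditional mean $u/16+t/2$. We arrange that $u$ and $t$ are signs with

$$Q(u,t\mid h)=\tfrac14\Bigl(1-\frac{ut}8+\eta h(u-t)\Bigr). \tag{6}$$

For $0\le\eta<9/16$ this table is positive, and its cross ratio is $49/(81-256\eta^2)$. We choose $\eta$ in this range so that the cross ratio equals $207/175$.

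To realize (6), let $s$ be a pair of signs. Pass one along the path to $u$ and the other along the path to $t$, flipping it independently at each step with probability $\delta>0$. As $\delta\to0$, the transition matrix from $s$ to $(u,t)$ tends to the identity. For small $\delta$, applying its inverse to (6) therefore gives a positive table $Q(s\mid h)$.

The cross ratios of (6) and of the table for $v$ multiply to one, so $I(t,\{v,h\},u)$. The signs $u$ and $v$ are fair, and $uv$ has mean $\frac1{16}-\frac12\cdot\frac18=0$, so $I(u,\emptyset,v)$. Every interior node other than $t$ is independent of its remaining predecessors given $s$ and its child on the path. Hence $Q$ factorizes along a subgraph of $H$ and is a witness.

By Lemma 4.1, $\mu(G)\le3n$. For sufficiently large $d$, this is less than $\varepsilon|G|$. □
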